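# A short counterexample on VC₂-dimension and learnability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takeuchi showed that a class of infinite VC₂-dimension can be PAC₂-learnable in the original sense of Kobayashi, Kuriyama and Takeuchi. We prove this in a few lines, on both $\mathbb R^2$ and $\mathbb Q^2$, using the sets $\{(x_0,x_1)\mid x_0+x_1\in S\}$. The data from any one point determine the target exactly, so no probabilistic estimate is needed.

## 1 Introduction and Preliminaries

VC$_n$-dimension was defined by Chernikov, Palacin and Takeuchi [3] in their study of $n$-dependent theories. Kobayashi, Kuriyama and Takeuchi [1, 2] proposed PAC$_n$-learning as its counterpart in learning theory, and stated that a PAC$_n$-learnable class has finite VC$_n$-dimension. The statement is also quoted in the recent preprint [5].

Takeuchi [4, Propositions 5 and 7] refuted it for $n=2$ with a class of unions of concentric annuli in $\mathbb R^2$, and remarked without proof that an example exists on $\mathbb Q^2$. (The word "not" in the abstract of [4] is evidently a misprint.) This is the only earlier proof we know. It shatters a box by choosing a center in general position, recovers the center from the intervals cut out on two lines, and then estimates the measure of the disk on which the target is still unknown.

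We keep Takeuchi's idea of using sets that are constant along curves which cross the observed lines, but we take the curves to be the parallel lines $x_0+x_1=s$. There is then no center to choose or recover. Every observed line crosses every curve, so there is also no unknown region to estimate. The sets we obtain are the familiar Cayley sum graphs (see [6] for their use in VC theory). Our contribution is to notice that they give the counterexample.

We recall the definitions as they stand in [4]. Let $X=X_0\times X_1$ and $\mathcal C\subset 2^X$. We identify a set with its characteristic function.

**Definition 1.** A *box of height* $m$ is a set $A=A_0\times A_1\subset X$ with $|A_0|=|A_1|=m$. It is *shattered* by $\mathcal C$ if each subset of $A$ equals $A\cap f$ for some $f\in\mathcal C$. The *VC₂-dimension* of $\mathcal C$ is the supremum of the heights of the finite boxes it shatters.

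**Definition 2.**

1. For $x=(x_0,x_1)\in X$, put $D(x)=(\{x_0\}\times X_1)\cup(X_0\times\{x_1\})$. For $\bar x\in X^n$, put $D(\bar x)=\bigcup_{x\in\bar x}D(x)$.
2. A *sample* is a restriction $f|D(\bar x)$ with $f\in\mathcal C$, $n\in\omega$ and $\bar x\in X^n$.
3. A *learning function* is a map $F$ from the set of samples to $\mathcal C$.

**Definition 3.** $\mathcal C$ is *PAC₂-learnable* if some learning function $F$ has the following property. For all $\epsilon,\delta>0$ there is $N\in\omega$, the *sample complexity*, such that

$$\mu^n\bigl(\{\bar x\in X^n\mid \mu(F(f|D(\bar x))\,\Delta\, f)>\epsilon\}\bigr)<\delta$$

whenever $n\ge N$, $f\in\mathcal C$, and $\mu=\mu_0\times\mu_1$ is a product probability measure for which the members of $\mathcal C$ are measurable.

We prove Takeuchi's result in the following stronger form.

**Theorem 4.** *On each of $\mathbb R^2$ and $\mathbb Q^2$ there is a class of closed sets which has infinite VC₂-dimension and is PAC₂-learnable in the sense of Definition 3, with sample complexity $1$ and no error.*

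## 2 The counterexample

Let $X$ be $\mathbb R^2$ or $\mathbb Q^2$.

**Definition 5.** For $S\subset\omega$, put
$$f_S=\{(x_0,x_1)\in X\mid x_0+x_1\in S\},$$
and let $\mathcal C_{\rm lines}=\{f_S\mid S\subset\omega\}$.

Each $f_S$ is closed, being the preimage of a closed set under addition.

**Proposition 6.** *The VC₂-dimension of $\mathcal C_{\rm lines}$ is infinite.*

*Proof.* Let $A=\{0,1,\dots,m-1\}\times\{0,m,\dots,(m-1)m\}$. By uniqueness of division by $m$ with remainder, distinct points of $A$ have distinct coordinate sums. So for any $B\subset A$, the set $S=\{b_0+b_1\mid (b_0,b_1)\in B\}$ satisfies $A\cap f_S=B$. □

**Proposition 7.** *$\mathcal C_{\rm lines}$ is PAC₂-learnable with sample complexity $1$ and no error.*

*Proof.* For $f\in\mathcal C_{\rm lines}$ and $x,y\in X$ we have
$$f(y_0,y_1)=f(x_0,\;y_0+y_1-x_0),$$
because the two points have the same coordinate sum. The point on the right lies in $D(x)$, so $f|D(x)$ determines $f$. Hence a nonempty sample has exactly one extension in $\mathcal C_{\rm lines}$. Let $F$ return that extension, and let it return $\emptyset$ on the empty sample. Then $F(f|D(\bar x))=f$ for all $\bar x\in X^n$ with $n\geq1$, so the exceptional set in Definition 3 is empty. □

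This completes the proof of Theorem 4.

**Remark 8.** The class even shatters the infinite box $\{4^i\mid i\in\omega\}\times\{2\cdot4^j\mid j\in\omega\}$, on which addition is injective by uniqueness of binary expansions.

**Remark 9.** Our learner may read values of $f$ outside the support of $\mu$. Takeuchi's revised definition for finite or countable $X$ [4, Definition 10] withholds those values. Theorem 4, like the counterexample in [4], concerns only the original definition.

The rest of this section is not needed for Theorem 4. For a reader who wants the conclusion for the particular class in [4], we prove that too. The class $\mathcal C_{\rm circles}$ consists of the sets
$$f=\{y\in\mathbb R^2\mid r_{2k}\le|y-a|<r_{2k+1}\text{ for some }k\in\omega\},$$
where $a\in\mathbb R^2$ and $0=r_0<r_1<\cdots$. Lemma 6 of [4] tacitly assumes $r_k\to\infty$, since otherwise $D(x)$ can miss $f$. We allow bounded radii as well.

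The plan of recovering the center is Takeuchi's. For shattering we use the irrational center familiar from Steinhaus's lattice point problem, and for the error bound we use the standard leave-one-out argument (see [7]).

**Proposition 10.** *$\mathcal C_{\rm circles}$ has infinite VC₂-dimension and is PAC₂-learnable in the sense of Definition 3, with sample complexity $\lceil 3/(\epsilon\delta)\rceil$.*

*Proof.* Since $1,\sqrt2,\sqrt3$ are linearly independent over $\mathbb Q$, the points of $\mathbb Z^2$ have distinct positive distances from $a=(\sqrt2,\sqrt3)$. Let $A\subset\mathbb Z^2$ be a finite box and $B\subset A$. As the intervals $[r_{2k},r_{2k+1})$, take a sufficiently short one starting at $0$ and at each $|b-a|$ with $b\in B$, and place the others beyond $\max_{y\in A}|y-a|$. Then $A\cap f=B$, so the dimension is infinite.

Now let $f$ be any member of the class, with center $a$ and radii $(r_k)$.

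**Claim A.** *If a line $\ell$ meets $f$, then the point $p\in\ell$ nearest to $a$ is the only center of symmetry of $f|\ell$.*

Identify $\ell$ with $\mathbb R$. The function $f|\ell$ is symmetric about $p$, right-continuous on $(p,\infty)$ and left-continuous on $(-\infty,p)$. A second center of symmetry would make it periodic, hence continuous everywhere, hence constant. But $\ell$ meets one of the annuli, so it also meets the outer circle of that annulus, where $f$ is $0$. This proves the claim.

Define $F$ arbitrarily on the empty sample. For nonempty $\bar x$, define $g=F(f|D(\bar x))$ in two cases.

1. Suppose $f$ meets both a horizontal and a vertical line of $D(\bar x)$. By Claim A the sample determines $a$, and hence the distance $\rho$ from $a$ to $D(\bar x)$. Every distance at least $\rho$ from $a$ occurs on $D(\bar x)$, so the sample determines
$$g=f\cup\{y\mid |y-a|<\rho\}.$$
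As $\rho<\sup_k r_k$, only finitely many annuli are affected, and $g\in\mathcal C_{\rm circles}$.
2. Otherwise no point of $\bar x$ lies in $f$. Let $\{t\}\times\mathbb R$ be the rightmost vertical line of $D(\bar x)$. Let $g$ be the translate by $(t+1,0)$ of a fixed member of $\mathcal C_{\rm circles}$ contained in the open unit disk.

Each open disk is the intersection of two members of the class, so all Borel sets are $\mu$-measurable. The condition $y\in g\Delta f$ is Borel in $(\bar x,y)$, because $\rho$ and $t$ are continuous in $\bar x$, and a line meets $f$ exactly when its distance from $a$ is less than $\sup_k r_k$.

Draw $n+1$ points $(\bar x,y)$ according to $\mu^{n+1}$. If $y\in g\Delta f$, then among these points $y$ is the unique nearest one to $a$, or the only one in $f$, or the unique rightmost one. By symmetry each of these three events has probability at most $1/(n+1)$. So the expectation of $\mu(g\Delta f)$ is at most $3/(n+1)$. By Markov's inequality, $\mu(g\Delta f)>\epsilon$ has probability at most $3/(\epsilon(n+1))$, which is less than $\delta$ for $n\ge 3/(\epsilon\delta)$. □
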